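# Extended Trust-Region Problems with Two or More Balls: The Number of Global Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic function has at most two isolated global minimizers on a ball, whatever the dimension. We show that on the intersection of two ellipsoids in $\mathbb R^n$ (the CDT problem) it can have $n^2/4-O(n)$ of them, and never more than $3n^2/8+O(n)$. For $m$ ellipsoids, $2\le m\le n$, the maximal numbers of isolated global minimizers and of strict local minimizers both lie between $(n/(40m))^m$ and $(9n/m)^m$. Hence, from two ellipsoids on, global solutions can be as numerous in order of magnitude as complex Karush-Kuhn-Tucker points. We draw two consequences. Completely positive decompositions over the intersection of two second-order cones may need quadratically many terms. Also, for every fixed $k\ge3$, the maximal number of connected components of an intersection of $k$ real quadrics in projective $n$-space has order $n^{k-1}$.

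## 1 Introduction

This paper studies the solution set of the extended trust-region problem

$$
\mathrm{(P)}\qquad
\begin{array}{ll}
\displaystyle\min_{x\in\mathbb R^n} & f_0(x)\\
\text{subject to} & f_i(x)\le0,\quad i=1,\dots,m,\\
& Bx\le b,
\end{array}
$$

where $f_0$ is any quadratic function, $f_1,\dots,f_m$ are strictly convex quadratic functions, and $B$ has $p$ rows. Each quadratic constraint describes an ellipsoid, which we also call a ball, in its own norm. For $p=0$, the case $m=1$ is the classical trust-region subproblem, and $m=2$ is the Celis-Dennis-Tapia (CDT) problem [7]. Let $\nu_{\rm glob}(n,m,p)$ be the largest number of isolated global minimizers of an instance of (P), and let $\nu_{\rm loc}(n,m,p)$ be the largest number of strict local minimizers.

For one ball, these numbers do not grow with the dimension. The classical subproblem has at most two isolated global minimizers [9], and Martínez [15] proved that at most one local minimizer is nonglobal. Applying this on each face of the polyhedron gives $\nu_{\rm loc}(n,1,p)\le3\cdot2^p$. A generic classical subproblem has $2n$ complex Karush-Kuhn-Tucker (KKT) points on the sphere, but second-order conditions rule out almost all of them.

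Several results suggest similar behaviour for two balls. Under a constraint qualification, the Hessian of the Lagrangian has at most one negative eigenvalue at a global solution of the CDT problem [21]. Bomze and Overton [5] gave optimality conditions based on copositivity. Bomze, Jeyakumar and Li [4] extended these to additional linear constraints and found conditions for exactness of a copositive relaxation. We will see that this exactness does force a dimension-free number of isolated solutions (Proposition 6.1). Outside the exact case, local solutions have been studied in [1, 8, 19], and polynomial-time methods are known [3, 18]. To our knowledge, the number of minimizers has not been determined. The available upper bound counts all complex KKT points [16] and has order $n^m$.

We show that this bound has the right order for every $m\ge2$, even for global minimizers. The contributions are the following.

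- For the CDT problem with $n\ge7$ (Theorem 4.2),
$$\Big\lfloor\frac{n-5}2\Big\rfloor^2\le\nu_{\rm glob}(n,2,0)\le\frac38n^2+O(n).$$

- For $m\ge2$ and $m+p\le n$ (Theorem 5.2),
$$2^{\lfloor p/2\rfloor}\Big(\frac n{40m}\Big)^m\le\nu_{\rm glob}(n,m,p)\le\nu_{\rm loc}(n,m,p)\le2^p\Big(\frac{9n}m\Big)^m .$$
The instances behind the lower bounds have finite solution sets, and the active constraint gradients are linearly independent at every solution.

- The cp-rank over the cone generated by the intersection of two balls can be of order $n^2$, whereas it is at most $n+1$ for one ball (Theorem 6.3).

- For fixed $k\ge3$, a nonsingular intersection of $k$ real quadrics can have $\Omega(n^{k-1})$ connected components (Corollary 6.4).

The closest earlier work is in real algebraic geometry. Barvinok [2] bounded the sum of the Betti numbers of an intersection of $k$ quadrics by a polynomial in $n$, and Lerario [13] obtained the bound $O(n^{k-1})$. For $k=3$, Degtyarev, Itenberg and Kharlamov [10] proved that the maximal number of components of a nonsingular intersection lies between $n^2/4+O(n)$ and $3n^2/8+O(n)$; see also [17]. Their result suggests that two quadratic constraints allow many *local* minimizers, and it supplies our constant $3/8$. It does not give minimizers of equal value. For fixed $k\ge4$, we know of no earlier proof that the number of components reaches order $n^{k-1}$.

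From [10] we take the idea of working with the plane curve of singular members of a family of quadrics. We also use Hilbert's device [12] of letting an oval oscillate about a conic. Our construction uses two such curves which touch each other many times. One comes from an explicit indefinite pencil, and the other from a definite pencil provided by the Helton-Vinnikov theorem.

Section 2 collects the tools. Section 3 describes global optimality certificates whose multipliers move with the point. Section 4 treats two balls, and Section 5 the general problem. Section 6 contains the consequences for copositivity and for intersections of quadrics.

## 2 Preliminaries

We write $[1:m]=\{1,\dots,m\}$. The symbols $\oplus$, $\otimes$ and $\operatorname{adj}$ denote the direct sum, the Kronecker product and the adjugate. A *pencil* is a real symmetric matrix depending linearly on a vector $u$. LICQ stands for linear independence of the gradients of the active constraints.

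For $u=(u_0,u_1,u_2)\in\mathbb R^3$ we also use the coordinates

$$\tau=\frac{u_0+u_1}2,\qquad \xi=\frac{u_1-u_0}2,\qquad \xi+\mathrm iu_2=re^{\mathrm i\theta},$$

and we put $q(u)=u_0u_1-u_2^2=\tau^2-r^2$.

A form $h$ of degree $d$ on $\mathbb R^3$ is *strictly hyperbolic* if its coefficient of $\tau^d$ is positive and it has $d$ distinct real roots in $\tau$ for every $(\xi,u_2)\ne0$. This is an open condition on $h$. The roots depend continuously on $h$ and analytically on $\theta$. Let $K_h$ be the cone on which $\tau$ is at least the largest root.

**Theorem 2.1** (Helton and Vinnikov [11]; see also [14]). *Every strictly hyperbolic form $h$ of degree $d$ on $\mathbb R^3$ is a positive multiple of $\det M(u)$ for some pencil $M(u)=\tau I_d+\xi M_1+u_2M_2$.*

Thus $K_h=\{u:M(u)\succeq0\}$ is convex, with interior $\{u:M(u)\succ0\}$. At a nonzero boundary point $u$, the kernel of $M(u)$ is spanned by one vector $v$, and $\operatorname{adj}M(u)$ is a positive multiple of $vv^\top$. Differentiating the determinant gives

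$$\nabla h(u)^\top a=\gamma\,v^\top M(a)v\quad\text{for all }a\in\mathbb R^3,\text{ with some }\gamma>0.\tag{1}$$

For upper bounds we use two cases of the degree formula of Nie and Ranestad.

**Theorem 2.2** ([16]). *The gradients of $j$ generic quadratic functions on $\mathbb R^n$ are linearly independent on their common zero set. On this set, a generic quadratic function has at most $2^j\binom nj$ critical points. For $j\ge1$, a generic linear function has at most $2^j\binom{n-1}{j-1}$.*

The next lemma reduces counting to generic data.

**Lemma 2.3.** *Let $x^1,\dots,x^N$ be strict local minimizers of* (P). *There are disjoint closed Euclidean balls $V_j$ centred at $x^j$ and a number $\gamma>0$ with the following property. Relax every constraint by $\gamma$, and then perturb the quadratic functions by less than $\gamma$ on all $V_j$. Then the new objective exceeds $f_0(x^j)+2\gamma$ at all feasible points of $\partial V_j$, and the new problem has a local minimizer in the interior of $V_j$ with value below $f_0(x^j)+\gamma$.*

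**Proof.** Choose $V_j$ so that $x^j$ is the only minimizer among the feasible points of $V_j$. By compactness, the maximum of $f_0-f_0(x^j)$ and all constraint functions is at least $3\gamma$ on $\partial V_j$, for some $\gamma>0$ and all $j$. At a point of $\partial V_j$ that is feasible for the new problem, the old constraint functions are below $2\gamma$. So $f_0\ge f_0(x^j)+3\gamma$ there, which gives the first claim. As $x^j$ remains feasible, minimizing over the feasible part of $V_j$ gives the second. $\square$

Let $S_k$ be the $k\times k$ matrix with ones on the subdiagonal and zeros elsewhere.

**Lemma 2.4.** *Let $k\ge2$, let $A$ be a real diagonal matrix and $\beta\in\mathbb C$, and suppose that $H=A-\beta S_k-\bar\beta S_k^\top$ is invertible. Then*

$$(e_1+e_k)^\top H^{-1}(e_1+e_k)=\alpha+\frac{2\operatorname{Re}\beta^{k-1}}{\det H},$$

*where $\alpha$ and $\det H$ depend only on $A$ and $|\beta|$.*

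**Proof.** A diagonal unitary similarity replaces $\beta$ by $|\beta|$. It preserves $\det H$ and the diagonal of $H^{-1}$. By Cramer's rule, $(H^{-1})_{k1}=\beta^{k-1}/\det H$. $\square$

## 3 Global optimality with moving multipliers

### From equations to balls

We first construct systems of equations. For a tuple $g=(g_0,\dots,g_m)$ of quadratic functions, let $Z(g)$ be the common zero set of all $m+1$ of them. Call $g$ an *admissible system with $m$ constraints* if

- **(a)** $g_1$ is strictly convex;
- **(b)** $g_0+C\sum_{i=1}^m|g_i|\ge0$ everywhere, for some constant $C\ge0$;
- **(c)** $Z(g)$ is finite and nonempty, and $\nabla g_1,\dots,\nabla g_m$ are linearly independent on it.

**Lemma 3.1.** *If $g$ and $g'$ are admissible, with $m$ and $m'$ constraints, then $Z(g)\times Z(g')$ is the zero set of an admissible system with $m+m'$ constraints.*

**Proof.** In separate variables, take $(g_0+g_0',\ g_1+g_1',\ g_2,\dots,g_m,\ g_1',\dots,g'_{m'})$. Properties (a) and (b) are immediate. Where the constraints vanish, (b) gives $g_0\ge0$ and $g_0'\ge0$. Hence the zero set is the product, and (c) follows. $\square$

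**Lemma 3.2.** *Let $g$ be admissible on $\mathbb R^{n_0}$ with $m$ constraints. Let $l=\lfloor p/2\rfloor$ and $n\ge n_0+l$. Some instance of* (P) *has optimal value $0$ and solution set $Z(g)\times\{-1,1\}^l\times\{0\}$. At each solution, all quadratic constraints are active and LICQ holds.*

**Proof.** Use variables $(x,s,s')\in\mathbb R^{n_0}\times\mathbb R^l\times\mathbb R^{n-n_0-l}$ and the linear constraints $|s_j|\le1$. If $p$ is odd, add the constraint $0\le1$. Put

$$\sigma=l-\|s\|^2+\|s'\|^2,\qquad f_1=g_1(x)+\|s\|^2-l+\|s'\|^2,$$

and $f_i=f_1+\delta g_i(x)$ for $i\in[2:m]$. For small $\delta>0$, all $f_i$ are strictly convex.

On the polyhedron, $|f_1-g_1|\le\sigma$. So by (b) there is $C'$ with $g_0+C'(\sigma+\sum_{i\ge1}|f_i|)\ge0$ on the polyhedron. Define

$$f_0=g_0+(C'+1)\Big(\sigma-\sum_{i\ge1}f_i\Big).$$

At feasible points, $f_0\ge\sigma+\sum_{i\ge1}|f_i|\ge0$. Such a point has $f_0=0$ exactly when $\sigma$, $f_1,\dots,f_m$ and $g_0$ all vanish, which gives the stated solution set. There the $x$-gradients of $f_1,\dots,f_m$ are independent by (c), and the active linear constraints involve distinct coordinates of $s$. $\square$

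### Certificates from two pencils

Write a multiplier as $u=(u_0,u_1,z)\in\mathbb R\times\mathbb R\times\mathbb R^{m-1}$, again with $\tau=(u_0+u_1)/2$. Given pencils $M(u)$ and $D(u)$ and a vector $c$, define quadratic functions $F_0,\dots,F_m$ of $(x,w,y)$, where $y\in\mathbb R^{m-1}$, by

$$L(x,w,y;u)=\sum_{i=0}^mu_iF_i=x^\top M(u)x+w^\top D(u)w+2\tau c^\top w-u_1+2z^\top y-u_0\|y\|^2 .$$

For $u_0>0$ and $D(u)\succ0$, put

$$w_u=-\tau D(u)^{-1}c,\qquad \psi(u)=\frac{\|z\|^2}{u_0}-u_1-\tau^2c^\top D(u)^{-1}c.\tag{2}$$

Completing squares yields

$$L=x^\top M(u)x+(w-w_u)^\top D(u)(w-w_u)-u_0\|y-z/u_0\|^2+\psi(u).\tag{3}$$

This Lagrangian is concave in $y$, so it is unbounded below for each such $u$. The concave term disappears when the multiplier is chosen as a function of $y$, with $z/u_0=y$.

**Proposition 3.3.** *Assume the following.*

- **(H1)** *$M(u^\circ)\succ0$ and $D(u^\circ)\succ0$ at $u^\circ=(0,1,0)$.*
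- **(H2)** *For every $y$ there is a multiplier $u(y)=(1,\Lambda(y),y)$ with $\|y\|\le1+\Lambda(y)$ at which $M\succeq0$, $D\succ0$ and $\psi\ge0$.*

*Let $Z$ consist of the points $(x,w,y)$ which satisfy, with $u=u(y)$,*

$$\psi(u)=0,\quad w=w_u,\quad M(u)x=0,\quad x^\top M(a)x=-\nabla\psi(u)^\top a\ \text{ for all }a\in\mathbb R^{m+1}.\tag{4}$$

*If $Z$ is finite and nonempty, and $x\ne0$ on $Z$, then $Z$ is the zero set of an admissible system with $m$ constraints.*

**Proof.** By (3) and (H2), $L(x,w,y;u(y))\ge0$, with equality exactly when the first three conditions in (4) hold. In particular, they hold at every common zero of the $F_i$. At a point satisfying these three conditions, differentiation of (3) with respect to $u$ gives

$$L(x,w,y;a)=x^\top M(a)x+\nabla\psi(u(y))^\top a .$$

So the common zero set of $F_0,\dots,F_m$ is $Z$.

Put $g_1=F_1-\delta F_0$ and $g_i=F_i$ for $i\ne1$. The quadratic part of $g_1$ has the matrix $M(-\delta,1,0)\oplus D(-\delta,1,0)\oplus\delta I$. By (H1), it is positive definite for some $\delta\in(0,\frac12]$. This proves (a).

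Next, with $\Lambda=\Lambda(y)\ge-1$,

$$0\le L(x,w,y;u(y))=(1+\delta\Lambda)g_0+\Lambda g_1+\sum_{i=2}^my_{i-1}g_i.\tag{5}$$

Here $1+\delta\Lambda\ge\delta(2+\Lambda)>0$, while $|\Lambda|$ and $\|y\|$ are at most $2+\Lambda$. So (b) holds with $C=1/\delta$.

Finally, suppose that $\sum_ia_i\nabla F_i=0$ at a point of $Z$. The $y$-components give $(a_2,\dots,a_m)=a_0y$, so $a-a_0u(y)$ is a multiple of $u^\circ$. The $x$-components give $M(a-a_0u(y))x=0$. Since $x\ne0$, (H1) forces $a=a_0u(y)$. By (5), every nontrivial relation among the $\nabla g_i$ therefore involves $\nabla g_0$. This proves (c). $\square$

## 4 Global minimizers of CDT problems

### Two cones with many contacts

Let $m=2$. The zeros of $\psi$ lie on the plane curve defined by the form

$$h=-u_0\,\psi\,\det D=q\det D+u_0\tau^2\,c^\top(\operatorname{adj}D)\,c.\tag{6}$$

Condition (4) asks for points at which this curve touches the curve $\det M=0$. The next lemma produces quadratically many contacts from linearly many sign changes.

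**Lemma 4.1.** *Let $D(u)$ be a pencil of order $d-2\ge2$ on $\mathbb R^3$. Suppose that $\det D$ is strictly hyperbolic and that $D(u)\succ0$ for all $u\ne0$ with $\tau\ge r$. Let $c_0$ be a vector, $\alpha\in\mathbb R$ and $0<\theta_0<\dots<\theta_s<2\pi$. Suppose that $c_0^\top D^{-1}c_0-\alpha$ takes nonzero values of alternating sign at the points $\tau=r=1$, $\theta=\theta_0,\dots,\theta_s$.*

*Then there are $\varepsilon>0$ and a pencil $M$ of order $d$, of the form in Theorem 2.1, such that the following hold for $c=\sqrt\varepsilon\,c_0$.*

1. *Conditions* (H1) *and* (H2) *hold with multipliers $u(t)=(1,\Lambda(t),t)$, $t\in\mathbb R$, at which $\psi=0$ and $\partial_\tau\psi<0$.*
2. *The set $T=\{t:\det M(u(t))=0\}$ is finite. It is the disjoint union of $J=\lfloor d/4\rfloor$ sets $T_j=\{t:E_j(u(t))=0\}$, where each $E_j$ is a quadratic form and $|T_j|\ge s$.*
3. *For $t\in T$, the kernel of $M(u(t))$ is spanned by a vector $v_t$ with $v_t^\top M(a)v_t=-\nabla\psi(u(t))^\top a$ for all $a$.*
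4. *The complex projective curve $\det M=0$ is nonsingular.*
5. *If $\det D$ and $c_0^\top D^{-1}c_0$ are even in $u_2$, and $\pi$ is one of the $\theta_j$, then $\Lambda$ is even and $T\cap(-T)=\emptyset$.*

**Proof.** *Step 1: the inner cone.* The roots of $\det D$ lie in $(-r,r)$. So $h_0=q\det D$ is strictly hyperbolic with largest root $r$. Choose $\rho\in(\frac12,1)$ such that all other roots are below $\rho r$, and put $U=\{u:\tau>\rho r\}$. Then $D\succ0$ on $U$.

Every form $\bar h$ in a small open neighbourhood of $h_0$ is strictly hyperbolic, with one root above $\rho r$ and all others below. For such a form, $K_{\bar h}\setminus\{0\}\subset U$. Within $U$, the form $\bar h$ is positive in the interior of $K_{\bar h}$, zero on its boundary and negative outside. We keep all perturbations in this neighbourhood. For small $\varepsilon$, it contains the form $h$ of (6).

Fix $t$. For large $\lambda$, the point $(1,\lambda,t)$ lies in $U$ and has $q>0$, hence $h>0$. For $\lambda\le-1$, it lies outside $K_h$. By convexity, this line contains exactly one boundary point $u(t)=(1,\Lambda(t),t)$ of $K_h$. At this point, $|t|\le r<2\tau=1+\Lambda(t)$. Moreover $\psi=0$ and

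$$\nabla\psi(u(t))=-\frac{\nabla h(u(t))}{\det D(u(t))}.\tag{7}$$

The largest root of $h$ is simple, so $\partial_\tau\psi(u(t))<0$.

*Step 2: the conics.* The oval $O=\partial K_h\cap\{\tau=1\}$ is a closed analytic curve parametrized by $\theta$. It tends to the unit circle as $\varepsilon\to0$, and on that circle $u_0=1-\cos\theta$. The quadratic form $E=q+\varepsilon\alpha u_0\tau$ satisfies

$$E=-\varepsilon u_0\,(c_0^\top D^{-1}c_0-\alpha)\quad\text{on }O.$$

Fix $\varepsilon$ so small that $u_0>0$ on the arc $\theta_0\le\theta\le\theta_s$ of $O$, and that $E$ alternates strictly in sign at the points of $O$ with angles $\theta_0,\dots,\theta_s$.

As $h$ has no repeated factor, the complex curve $h=0$ has finitely many singular points. Choose a real linear form $\ell=5\tau+\beta_1\xi+\beta_2u_2$ that vanishes at none of them, with $\beta_1^2+\beta_2^2<1$ and $\beta_2\ne0$. On $U$ we have $3\tau<\ell<7\tau$. Put

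$$E_j=E-\kappa\,6^{-j}\ell^2,\qquad j\in[1:J].$$

For small $\kappa>0$, no $E_j$ vanishes at a singular point of $h=0$, and each $E_j$ has the same signs as $E$ at the $s+1$ chosen points of $O$. So $E_j$ has at least $s$ zeros on $O$ with $u_0>0$. By analyticity, it has only finitely many zeros on $O$. Two different $E_j$ have no common zero in $U$.

*Step 3: the outer cone.* Define

$$G=\ell^{\,d-4J}\prod_{j=1}^JE_j^2,\qquad \tilde h=h+\eta G .$$

For small $\eta>0$, the complex curve $\tilde h=0$ is nonsingular. Otherwise its singular points would accumulate, as $\eta\to0$, at a singular point of $h=0$, where $G\ne0$. Then infinitely many numbers $-\eta$ would be critical values of the rational function $h/G$ on $\{G\ne0\}$, which is impossible.

Fix such a small $\eta$, and let $M$ represent $\tilde h$ as in Theorem 2.1. This gives assertion 4. Since $G\ge0$ on $U$, we have $K_h\subset K_{\tilde h}$, so $M(u(t))\succeq0$. The matrix $M(u(t))$ is singular exactly when $G(u(t))=0$, which proves assertion 2. At such a point $\nabla G=0$, so $\nabla\tilde h=\nabla h$. Assertion 3 now follows from (1) and (7) by scaling the kernel vector.

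At $u^\circ\in U$ we have $h=E=0$, and hence $\tilde h=\eta G>0$. Thus $M(u^\circ)\succ0$, which completes the proof of assertion 1.

*Step 4: the even case.* Under the hypotheses of assertion 5, $h$ is even in $u_2$, so $\Lambda$ is even. The boundary ray of $K_h$ with $\theta=0$ is spanned by $u^\circ$. So $u(0)$ has angle $\pi$, where no $E_j$ vanishes, and $0\notin T$.

Suppose that $t\in T_j$ and $-t\in T_i$ with $t\ne0$. As $E$ is even in $u_2$, the ratio $\ell(u(t))^2/\ell(u(-t))^2$ equals $6^{j-i}$. But this ratio lies between $9/49$ and $49/9$, and it differs from $1$ because $\beta_2\ne0$. This is a contradiction. $\square$

### The count for two balls

**Theorem 4.2.** *For every $k\ge2$ there is an admissible system on $\mathbb R^{2k+3}$ with two constraints and at least $4(k-1)\lfloor(k+2)/4\rfloor\ge(k-1)^2$ zeros. For $n\ge7$,*

$$\Big\lfloor\frac{n-5}2\Big\rfloor^2\le\nu_{\rm glob}(n,2,0)\le\frac38n^2+O(n).$$

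**Proof.** *Lower bound.* With $\zeta=\xi+\mathrm iu_2$, consider

$$D_1(u)=\tau I_k-\tfrac12(\zeta S_k+\bar\zeta S_k^\top),\qquad c_1=e_1+e_k.\tag{8}$$

This Hermitian matrix preserves the real subspace $\{w\in\mathbb C^k:w_{k+1-j}=\bar w_j\text{ for all }j\}$. The subspace has real dimension $k$ and contains $c_1$, and the Hermitian inner product is real on it. In an orthonormal basis of this subspace, $D_1$ becomes a real symmetric pencil and $c_1$ a real vector.

The eigenvalues of $D_1(u)$ are $\tau-r\cos(j\pi/(k+1))$, $j\in[1:k]$. So $\det D_1$ is strictly hyperbolic, and $D_1(u)\succ0$ for $u\ne0$ with $\tau\ge r$. By Lemma 2.4, there are constants $\alpha_1$ and $\alpha_1'>0$ with

$$c_1^\top D_1^{-1}c_1=\alpha_1+\alpha_1'\cos((k-1)\theta)\quad\text{for }\tau=r=1 .$$

Take $\theta_j=j\pi/(k-1)$ for $j\in[0:2k-2]$, moving the first and last angles slightly into $(0,2\pi)$. Lemma 4.1 applies with $d=k+2$ and $s=2k-2$.

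In (4), the inequality $\partial_\tau\psi<0$ excludes $x=0$. Therefore

$$Z=\{(\pm v_t,\ w_{u(t)},\ t):t\in T\}\subset\mathbb R^{k+2}\times\mathbb R^k\times\mathbb R.\tag{9}$$

This set is finite and has at least $2s\lfloor d/4\rfloor$ points. Proposition 3.3 gives the admissible system. Lemma 3.2, with $k=\lfloor(n-3)/2\rfloor$, gives the lower bound.

*Upper bound.* Suppose that an instance with optimal value $z^*$ has $N$ isolated global minimizers. Apply Lemma 2.3 with a small generic perturbation, and call the new functions $\tilde f_0,\tilde f_1,\tilde f_2$. By Theorem 2.2, all but at most $4n+1$ of the new local minimizers lie on the compact manifold $Y=\{\tilde f_1=\tilde f_2=0\}$. By the same theorem, $Y$ has at most $4(n-1)$ components.

The set $X=Y\cap\{\tilde f_0=z^*+2\gamma\}$ misses every $\partial V_j$. If the minimizer in $V_j$ lies on a component of $Y$ that leaves $V_j$, then $X$ meets $V_j$, and so has a component inside $V_j$. Hence $X$ has at least $N-8n$ components.

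By genericity and strict convexity of $\tilde f_1$, the set $X$ is the real part of a nonsingular complete intersection of three quadrics in projective $n$-space. By [10], such a set has at most $\frac38n^2+O(n)$ components. $\square$

**Example 4.3 (Many solutions in moderate dimension).** For $k=6$ we obtain a CDT problem in $15$ variables with at least $40$ isolated global minimizers. For $k=50$ there are $103$ variables and at least $2548$ of them.

**Remark 4.4 (Nearly equal balls).** The number $\delta$ in Lemma 3.2 can be arbitrarily small. After an affine change of variables, one constraint is therefore the unit ball and the other is as close to it as we wish. A perturbation of the data can break the ties, but by Lemma 2.3 an open set of instances has at least as many local minimizers.

We do not determine the leading constant between $1/4$ and $3/8$.

## 5 Minimizers of extended trust-region problems

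By Lemma 3.1, products of the systems above give order $n^m$ for even $m$. A factor with a single constraint contributes only a constant, so odd $m$ needs a further construction.

### Three balls

We rotate the multiplier $u_2$ in the complex plane, which turns each contact into a circle. A second tridiagonal block then selects $k$ points on each circle. This block also changes the curve $h=0$, so we include it before applying Lemma 4.1.

**Proposition 5.1.** *For every even $k\ge2$ there is an admissible system on $\mathbb R^{8k+10}$ with three constraints and at least $k^3$ zeros.*

**Proof.** *Step 1: the planar data.* Keep $D_1$ and $c_1$ from (8), in their real form. For $z\in\mathbb C$, put

$$D_2(u_0,u_1,z)=\tau I_{k+1}-\delta\big(\xi\operatorname{diag}(1,\dots,k+1)+zS_{k+1}+\bar zS_{k+1}^\top\big),\qquad c_2=e_1+e_{k+1}.$$

First let $z=u_2$ be real, and set $D=D_1\oplus D_2$ and $c_0=(c_1,c_2)$.

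For $(\xi,u_2)\ne0$, the matrix in parentheses is either irreducible tridiagonal or diagonal with distinct entries. So the roots of $\det D_2$ are distinct, and they have size $O(\delta r)$. The roots of $\det D_1$ are fixed nonzero multiples of $r$, because $k$ is even. Thus, for small $\delta>0$, the form $\det D$ is strictly hyperbolic and $D$ has the definiteness required in Lemma 4.1.

On the circle $\tau=r=1$, the function $c_2^\top D_2^{-1}c_2$ tends uniformly to $2$ as $\delta\to0$. So Lemma 4.1 applies with $\alpha=\alpha_1+2$, $d=2k+3$ and the angles used in Theorem 4.2, which include $\pi$. By Lemma 2.4 and the parity of $k$, both $\det D_i$ and $c_i^\top D_i^{-1}c_i$ are even in $u_2$, for $i=1,2$. We obtain $\varepsilon$, $M$, $\psi$, $\Lambda$ and $T$ with

$$|T|\ge k(k-1),\qquad T\cap(-T)=\emptyset .$$

*Step 2: rotation.* Identify $\mathbb R^2$ with $\mathbb C$. For a pencil $N$ on $\mathbb R^3$, define a pencil on $\mathbb R^2\times\mathbb C$ by

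$$N^{\rm rot}(u_0,u_1,z)=N(u_0,u_1,0)\otimes I_2+N(0,0,1)\otimes R(z),\qquad R(z)=\begin{bmatrix}\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&-\operatorname{Re}z\end{bmatrix}.$$

Diagonalizing $R(z)$ shows that this matrix is orthogonally similar to $N(u_0,u_1,|z|)\oplus N(u_0,u_1,-|z|)$. We apply Proposition 3.3 with $m=3$ to

$$\hat M=M^{\rm rot},\qquad \hat D=D_1^{\rm rot}\oplus D_2,\qquad \hat c=\sqrt\varepsilon\,(c_1\otimes e_1,\ c_2),$$

where $D_2$ now acts on $\mathbb C^{k+1}=\mathbb R^{2k+2}$. The number of variables is $2d+2k+(2k+2)+2=8k+10$.

The contribution of $D_1^{\rm rot}$ to (2) is a convex combination of those of $D_1$ at $u_2=\pm|z|$, and these two agree. Lemma 2.4, applied to $D_2$, shows that the function (2) for the new data is

$$\hat\psi(u_0,u_1,z)=\psi(u_0,u_1,|z|)+\frac{2\varepsilon\tau^2\delta^k}{\det D_2(u_0,u_1,|z|)}\big(|z|^k-\operatorname{Re}z^k\big),\tag{10}$$

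with the determinant taken in order $k+1$. The last term is nonnegative where $D_2\succ0$. Since $\Lambda$ is even, (H1) and (H2) hold with $\hat u(y)=(1,\Lambda(|y|),y)$.

*Step 3: the solutions of* (4). By (10), $\hat\psi(\hat u(y))=0$ if and only if $y^k=|y|^k$. For such $y$ we have $\partial_\tau\hat\psi=\partial_\tau\psi<0$, so (4) forces $x\ne0$. Then $\hat M(\hat u(y))$ must be singular, which means that $|y|\in T$ or $-|y|\in T$. As $k$ is even and $T\cap(-T)=\emptyset$, the remaining values of $y$ are exactly the $k|T|$ distinct nonzero numbers

$$y=t\omega,\qquad t\in T,\quad \omega^k=1 .$$

Fix one of them, and let $e_\omega\in\mathbb R^2$ be a unit vector with $R(\omega)e_\omega=e_\omega$. Since $M(u(-t))\succ0$, the kernel of $\hat M(\hat u(y))$ is spanned by $\hat v=v_t\otimes e_\omega$. For $a=(a_0,a_1,a')\in\mathbb R^2\times\mathbb C$, put $a_\omega=(a_0,a_1,\operatorname{Re}(\bar\omega a'))$. The identity $e_\omega^\top R(a')e_\omega=\operatorname{Re}(\bar\omega a')$ gives

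$$\hat v^\top\hat M(a)\hat v=v_t^\top M(a_\omega)v_t=-\nabla\psi(u(t))^\top a_\omega .$$

The last term of (10) has a local minimum at $\hat u(y)$, so its gradient vanishes there. In the first term, evenness allows us to replace $|z|$ by $\operatorname{sign}(t)|z|$. The derivative of this function at $y$ in the direction $a'$ is $\operatorname{Re}(\bar\omega a')$. Hence $\nabla\hat\psi(\hat u(y))^\top a=\nabla\psi(u(t))^\top a_\omega$.

So (4) holds precisely for $x=\pm\hat v$, with $w$ determined by $y$. The set $Z$ is finite, and it has $2k|T|\ge2k^2(k-1)\ge k^3$ points. $\square$

### Any number of balls

**Theorem 5.2.** *Let $m\ge2$, $p\ge0$ and $m+p\le n$. Then*

$$2^{\lfloor p/2\rfloor}\Big(\frac n{40m}\Big)^m\le\nu_{\rm glob}(n,m,p)\le\nu_{\rm loc}(n,m,p)\le2^p\Big(\frac{9n}m\Big)^m .$$

*The lower bound is witnessed by an instance with finitely many solutions, at each of which all quadratic constraints are active and LICQ holds.*

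**Proof.** *Lower bound.* By Lemma 3.2, it suffices to find an admissible system with $m$ constraints, at most $n-\lfloor p/2\rfloor$ variables and at least $(n/(40m))^m$ zeros.

If $n<20m$, take $g_0=0$, $g_1=\|x\|^2-m$ and $g_i=x_i^2-1$ for $i\in[2:m]$, on $\mathbb R^m$.

Otherwise put $k=2\lfloor n/(20m)\rfloor$. Write $m$ as a sum of twos and at most one three. By Lemma 3.1, we may form the product of the corresponding systems from Theorem 4.2 and Proposition 5.1. As $2k+3\le10k$ and $8k+10\le15k$, the product has at most $5km\le n/2\le n-\lfloor p/2\rfloor$ variables. It has at least $(k/2)^m\ge(n/(40m))^m$ zeros.

*Upper bound.* Every isolated global minimizer is a strict local minimizer. By Lemma 2.3, it is enough to bound the number of local minimizers for a fixed polyhedron and generic quadratic functions.

The polyhedron has at most $2^p$ nonempty faces, and the restrictions of the quadratic functions to their affine hulls are generic as well. A local minimizer lies in the relative interior of one face. Within the affine hull of that face, it is a critical point of the objective on the zero set of its active quadratic constraints. By Theorem 2.2, the total number is at most

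$$2^p\sum_{j=0}^m\binom mj2^j\binom nj\le2^p\,3^m\sum_{j=0}^m\binom nj\le2^p\Big(\frac{3en}m\Big)^m ,$$

and $3e<9$. $\square$

## 6 Consequences for copositivity and for real quadrics

### Exact copositive relaxations allow few solutions

Let $m=2$ and $P=\{x:Bx\le b\}$. By [4, Section 3], the value of the copositive relaxation introduced there equals a semi-Lagrangian bound. Restricting the slack variables in that bound to $b-Bx$ shows that it is at most

$$\sup_{u\in\mathbb R^2_+}\Theta(u),\qquad\text{where }\ \Theta(u)=\inf_{x\in P}\big(f_0+u_1f_1+u_2f_2\big)(x).$$

**Proposition 6.1.** *Suppose that $f_1,f_2<0$ at some point of $P$, and that the copositive relaxation is exact. Then* (P) *has at most $2^{p+2}$ isolated global minimizers.*

**Proof.** The function $\Theta$ is upper semicontinuous, and it tends to $-\infty$ as $\|u\|\to\infty$ in $\mathbb R^2_+$. So there is $u\ge0$ such that $\mathcal L=f_0+u_1f_1+u_2f_2$ is at least the optimal value $z^*$ on $P$. The global minimizers are the feasible points with $\mathcal L=z^*$ and $u_1f_1=u_2f_2=0$.

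Consider a face of $P$ whose relative interior contains a global minimizer. The quadratic function $\mathcal L$ has a local, hence global, minimum on the affine hull of this face. Let $A$ be the affine space on which this minimum is attained. Every isolated global minimizer in the relative interior of the face is an isolated point of

$$W=\{x\in A: f_i(x)\le0,\ u_if_i(x)=0,\ i=1,2\}.$$

We show that $W$ has at most four isolated points.

If $u=0$, then $W$ is convex. Otherwise, say $u_1>0$. Up to an affine map, $\Sigma=A\cap\{f_1=0\}$ is a sphere or a point. The claim is clear if $\dim\Sigma=0$. In higher dimension, $f_2$ vanishes at the isolated points of $W$, so for $\dim\Sigma=1$ the claim follows from Bézout's theorem.

If $\dim\Sigma\ge2$, small punctured neighbourhoods in $\Sigma$ are connected. So each isolated point of $W$ is a strict local minimizer or maximizer of $f_2$ on $\Sigma$, with value $0$. On a sphere, a quadratic function has at most two isolated global minimizers and at most one local nonglobal minimizer [15]. Hence there are at most two points of each kind. $\square$

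### The cp-rank over two balls

For a closed convex cone $\Gamma$, let $\mathcal C_\Gamma=\operatorname{conv}\{yy^\top:y\in\Gamma\}$ be the cone of $\Gamma$-completely positive matrices. The *cp-rank* of $X\in\mathcal C_\Gamma$ is the least number of terms in a decomposition $X=\sum_jy_jy_j^\top$ with $y_j\in\Gamma$. We take

$$\Gamma=\{\lambda(1,x):\lambda\ge0,\ x\text{ feasible for (P)}\}\subset\mathbb R^{n+1}.$$

Carathéodory's theorem bounds the cp-rank by $\binom{n+2}2$, and for the orthant this bound is asymptotically sharp [6]. For a single ball, the rank-one decomposition of Sturm and Zhang [20] needs at most $n+1$ terms. We show that a second ball already restores quadratic growth. The following fact about determinantal curves is classical, and we include a proof for completeness.

**Lemma 6.2.** *Let $M(u)=\tau I_d+\xi M_1+u_2M_2$ be a pencil whose complex curve $\det M=0$ is nonsingular. Then every form of degree $d-1$ on $\mathbb R^3$ equals $\operatorname{trace}(A\operatorname{adj}M(u))$ for some symmetric matrix $A$.*

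**Proof.** Both spaces have dimension $\binom{d+1}2$, so it suffices to prove injectivity. Put $N=\xi M_1+u_2M_2$, and suppose that the form vanishes. Expanding $(\tau I+N)^{-1}$ gives $\operatorname{trace}(AN^j)=0$ for all $j\ge0$ and all $(\xi,u_2)\in\mathbb C^2$.

Let $(\xi,u_2)\ne0$. As the curve is nonsingular, $\operatorname{adj}M$ does not vanish on it, so each eigenspace of $N$ is a line. The matrices commuting with $N$ are therefore the polynomials in $N$. They are symmetric and form a space of dimension $d$.

Hence $X\mapsto NX-XN$ is injective on complex skew-symmetric matrices. By a dimension count, its image consists of all symmetric matrices that are trace-orthogonal to the powers of $N$. So $A=NX-XN$ for a unique skew-symmetric $X=X(\xi,u_2)$. This function is holomorphic on $\mathbb C^2\setminus\{0\}$ and homogeneous of degree $-1$. By Hartogs' theorem it extends to the origin, which forces $X=0$. Thus $A=0$. $\square$

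**Theorem 6.3.** *For every $n\ge7$ there are two ellipsoids in $\mathbb R^n$ such that $\mathcal C_\Gamma$ contains a matrix of cp-rank at least $(n-4)^2/32$.*

**Proof.** Take the instance of Theorem 4.2, with $k=\lfloor(n-3)/2\rfloor$ and $d=k+2$. Its objective is nonnegative on the feasible set. So it exposes a face of $\mathcal C_\Gamma$, and every decomposition of a matrix in this face uses only the rays through the finitely many minimizers. A generic matrix of the face lies in none of the proper subspaces spanned by subsets of these generators. Its cp-rank is therefore at least the dimension of the face. By (9), this dimension is at least that of $\operatorname{span}\{v_tv_t^\top:t\in T\}$.

Select $\lceil d/2\rceil\le2k-2$ elements from each $T_j$, and let $t\in T_j$ be selected. Multiply $\prod_{i\ne j}E_i$ by the linear forms $u_2-t'u_0$ for the other selected $t'\in T_j$. The product has degree at most $2(J-1)+\lceil d/2\rceil-1\le d-1$, and a power of $u_0$ raises it to degree $d-1$. This form is nonzero at $u(t)$ and zero at all other selected points.

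The matrix $\operatorname{adj}M(u(t))$ is a positive multiple of $v_tv_t^\top$. By Lemma 6.2 and assertion 4 of Lemma 4.1, the selected matrices $v_tv_t^\top$ are therefore linearly independent. Their number is

$$\lfloor d/4\rfloor\,\lceil d/2\rceil\ge\frac{(k-1)(k+2)}8\ge\frac{k^2}8\ge\frac{(n-4)^2}{32}.\qquad\square$$

### Components of intersections of quadrics

**Corollary 6.4.** *For $2\le m<n$, some nonsingular complete intersection of $m+1$ real quadrics in projective $n$-space has at least $(n/(40m))^m$ real connected components. For every fixed $k\ge3$, the maximal number of components of an intersection of $k$ real quadrics is $\Theta(n^{k-1})$.*

**Proof.** Take the instance of Theorem 5.2 with $p=0$, whose optimal value is $0$. By LICQ, $Y=\{f_1=\dots=f_m=0\}$ is a manifold of positive dimension within small disjoint balls $V_j$ about the minimizers. On $Y$, the function $f_0$ is positive except at the minimizers.

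By Sard's theorem, there is a small $\gamma>0$ that is a regular value of $f_0$ on each $Y\cap V_j$, is attained in each of these sets, and is not attained on any $Y\cap\partial V_j$. So the system $f_0-\gamma=f_1=\dots=f_m=0$ has a regular solution in every $V_j$ and no solution on any $\partial V_j$. Both properties survive a small perturbation that makes the projective intersection nonsingular. Each $V_j$ then contains a component.

The matching upper bound $O(n^{k-1})$, for the sum of all Betti numbers, is due to Lerario [13]. $\square$
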